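\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\title{Pathwise stability of the median of Markov chain Monte Carlo runs under a variance bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We ask how stable the running median of $\ell=2k-1$ independent ergodic averages is if nothing but a mean square error of order $1/n$ is assumed. We show that the factor $\log N$ in the Rademacher--Menshov maximal inequality becomes the $k$-fold iterated logarithm of $N$, and we determine the optimal factor up to absolute constants for all $\ell$ and $N$. For $\ell\geq3$ we characterise the attainable almost sure rates by a series test. The critical rate is $(\log n)^{1/(\ell-1)+o(1)}/\sqrt n$, and the rate $\log(n)/\sqrt n$ holds for all $n\geq N$, with an explicit constant, outside an event of probability $(\log N)^{1-\ell}$. The matching lower bounds are attained by continuous integrands on one fixed Wasserstein contractive chain.
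\end{abstract}

\noindent\textbf{MSC classification:} 60F15, 60E15, 60J22, 65C05

\noindent\textbf{Keywords:} Markov chain Monte Carlo, median of means estimator, maximal inequality, Rademacher--Menshov inequality, integral test

\section{Introduction}\label{sec:intro}

Let $(X_n)_{n\in\N}$ be a Markov chain with invariant distribution $\pi$. A Markov chain Monte Carlo (MCMC) method approximates $\pi(f)=\int f\,\mathrm d\pi$ by $\frac1nS_nf$, where $S_nf=\sum_{j=1}^nf(X_j)$. The most basic guarantee for such a method is
\begin{equation}\label{equ:mse}
\E\left[\left|\frac1nS_nf-\pi(f)\right|^2\right]\leq\frac{\sigma^2}{n},\qquad n\in\N.
\end{equation}
The median trick \cite{JVV,NP} turns \eqref{equ:mse} into a high confidence statement for each fixed $n$. One simulates $\ell=2k-1$ independent runs and reports
\[
M_{n,\ell}f=\operatorname{median}\left(\frac1nS_n^1f,\dots,\frac1nS_n^\ell f\right).
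\]

Hofstadler \cite{Hof} studied this estimator along single realisations, that is, for all $n\geq N$ at once. For Wasserstein contractive chains and Lipschitz $f$, he obtains a martingale from Poisson's equation and deduces that each run obeys the rate $\log(n)/\sqrt n$ for all $n\geq N$ with probability at least $1-c/\log N$. The median then raises this probability, since a majority of stable runs has a stable median.

In that argument the median only passes on a property which the runs already have. We ask whether it can also \emph{create} pathwise stability: what can be said about the path $n\mapsto M_{n,\ell}f$ if only \eqref{equ:mse} is known?

Without a martingale, Doob's inequality has to be replaced by that of Rademacher and Menshov \cite{Rad,Men}. For a stationary chain and $\pi(f)=0$ it reads
\begin{equation}\label{equ:RM}
\Big\Vert\max_{n\leq N}|S_nf|\Big\Vert_2\leq C\sigma\sqrt N\log N,\qquad N\geq2.
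\end{equation}
It leads to the classical almost sure rate $(\log n)^{3/2+\varepsilon}/\sqrt n$ of G\'al and Koksma \cite{GK}, see \cite{CCGM} for a recent instance. Second moments do not allow one to remove the logarithm in \eqref{equ:RM}, not even for sums of pairwise independent signs \cite{Nar}. Applying \eqref{equ:RM} to each run on each dyadic block of times, and counting good runs, gives the median the rate $(\log n)^{1+1/(\ell+1)+\varepsilon}/\sqrt n$. This falls short of the rate in \cite{Hof} for every $\ell$.

The median is in fact much better. All runs may have large excursions, but the median only notices those which $k$ runs make at the same time. Our results are the following.
\begin{itemize}
\item[1)] Every two additional runs apply one more logarithm to the loss in \eqref{equ:RM}. The optimal factor is $\log\log N$ for three runs, $\log\log\log N$ for five, and so on. It becomes bounded once $\ell\geq(2+\varepsilon)\log^*N$, and the constant $2$ is sharp. See Theorem~\ref{thm:max}.
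\item[2)] Let $\ell\geq3$ and let $(\lambda_n)$ be non-decreasing. Then \eqref{equ:mse} guarantees the almost sure rate $\lambda_n/\sqrt n$ for the median if and only if
\[
\sum_{n\geq2}\frac{1}{n\lambda_n^{\ell-1}}\log\left(1+\frac{\log n}{\lambda_n^2}\right)<\infty.
\]
See Theorems~\ref{thm:rate} and~\ref{thm:sharp}. In particular, three runs give the rate $(\log n)^{1/2+\varepsilon}/\sqrt n$.
\item[3)] For polylogarithmic $\lambda_n$, the tail of this series is the exact order of the worst case probability of violating the rate after time $N$. For the rate of \cite{Hof} we obtain the bound $(\log N)^{1-\ell}$, without contraction or Poisson's equation. See Corollary~\ref{cor:log} and Remark~\ref{rem:tradeoff}.
\end{itemize}

We are not aware of earlier results of this type. Closest in spirit is the work of Larsen, Pagh and T\v{e}tek \cite{LPT}, who show that the median of $2k-1$ copies of a single random variable has $k$ times as many moments. In the streaming literature medians are used to track an estimate at all times, see e.g.\ \cite{Bla}. There, as in \cite{Hof}, a maximal inequality is first proved for one copy and then amplified. The median of a growing number of Brownian motions is studied in \cite{Swa}.

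Our upper bounds start from the dyadic decomposition of Rademacher and Menshov. The new observation is that, among $b$ dyadic levels, the finest $b-O(\log b)$ typically affect at most one run at a time. Discarding that run replaces $b$ by $O(\log b)$, and this can be iterated. We borrow two devices from empirical process theory: splitting a vector into a few large coordinates and a remainder of small Euclidean norm, cf.\ \cite{Mend}, and truncating each level of a chaining separately, cf.\ \cite{Oss}. For the lower bounds we use logarithmic peaks, as in Menshov's example, and place the peak of each run inside the peak of the previous one.

Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:pulses} builds the integrands for the lower bounds. Maximal inequalities are proved in Section~\ref{sec:max} and pathwise rates in Section~\ref{sec:path}.

\section{Chains with finite asymptotic variance}\label{sec:setting}

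\subsection{Preliminaries and notation}

From now on $\log$ is the logarithm to base $2$. For $N\in\N$ put $L_0(N)=N$ and
\[
L_r(N)=\max\{1,\log L_{r-1}(N)\},\qquad \log^*N=\min\{r\geq1\colon L_r(N)=1\}.
\]
Intervals are sets of integers, and $\norm{\cdot}_2$ is the norm of $L^2(\PP)$. We always write $\ell=2k-1$ and $S_0f=0$, and an upper index $i$ refers to the $i$-th run.

\begin{ass}\label{ass:var}
The $\ell$ runs are independent copies of a chain started in its invariant distribution $\pi$, and $f\in L^2(\pi)$ satisfies \eqref{equ:mse} for some $\sigma>0$.
\end{ass}

Such a $\sigma$ exists exactly when $\limsup_n\operatorname{Var}(S_nf)/n<\infty$. Other initial distributions are treated in Remark~\ref{rem:warm}. Our upper bounds do not use the Markov property and hold for every strictly stationary sequence.

\subsection{Examples}

\begin{example}[Summable correlations]\label{ex:cov}
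One may take $\sigma^2=\operatorname{Var}_\pi(f)+2\sum_{n\geq1}|\operatorname{Cov}(f(X_1),f(X_{n+1}))|$ whenever this is finite. This covers every $f\in L^2(\pi)$ if the chain has an $L^2$-spectral gap.
\end{example}

\begin{example}[Wasserstein contractive chains]\label{ex:contractive}
Let $\mathcal W$ be the $1$-Wasserstein distance of a metric $d$, and set $\tau(P)=\sup_{x\neq y}\mathcal W(P(x,\cdot),P(y,\cdot))/d(x,y)$. The kernel $P$ is Wasserstein contractive if $\tau(P)<\infty$ and $\tau(P^m)<1$ for some $m$. Let $f$ be Lipschitz with constant $\norm f_d$, and suppose that $x\mapsto\int d(x,y)\pi(\mathrm dy)$ has finite $L^2(\pi)$ norm $\varepsilon_2$. By \cite[Theorem~3.5]{Hof}, the equation $u-Pu=f-\pi(f)$ has a solution with $\norm u_{L^2(\pi)}\leq\varepsilon_2\norm f_d\sum_{n\geq0}\tau(P^n)$. The martingale decomposition gives \eqref{equ:mse} with $\sigma=3\norm u_{L^2(\pi)}$.
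\end{example}

\begin{example}[The shift chain]\label{ex:shift}
Let $(\zeta_n)_{n\in\Z}$ be independent and uniform on $\{0,1\}^\N$, and let $X_n=(\zeta_n,\zeta_{n-1},\dots)$. This is a stationary Markov chain on the compact space $\{0,1\}^{\N_0\times\N}$ with metric
\[
d(x,y)=\sum_{r\geq0}\sum_{s\geq1}2^{-r-s}|x_{r,s}-y_{r,s}|.
\]
Feeding the same innovation to two starting points shows $\tau(P)\leq1/2$. Hence the chain is Wasserstein contractive with bounded diameter. All our lower bounds use this chain.
\end{example}

\section{Integrands with logarithmic peaks}\label{sec:pulses}

For $b\in\N_0$ and $m\in\Z$ let $T_b(m)=\min\{1,(2-2^{-b}|m|)_+\}$. This trapezoid equals $1$ for $|m|\leq2^b$, vanishes for $|m|\geq2^{b+1}$, and sums to $3\cdot2^b$.

Let $p,H>0$ and let $B\subset\N_0$ be finite and non-empty. Let $\bar p$ be the largest of the numbers $1,\frac12,\frac14,\dots$ not exceeding $p$. Take independent Bernoulli$(\bar p)$ variables $(\eta_m)_{m\in\Z}$, and call $m$ a \emph{mark} if $\eta_m=1$. The \emph{pulse train} with parameters $(p,H,B)$ is the stationary process
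\[
u_n=\max_{m\in\Z}\eta_mG(n-m),\qquad G=\frac H{|B|}\sum_{b\in B}T_b.
\]
The following properties are immediate.
\begin{itemize}
\item[(P1)] A finite set $A\subset\Z$ contains no mark with probability at most $e^{-p|A|/2}$.
\item[(P2)] We have $u_n\geq0$, and $u_n=H$ if there is a mark within distance $2^{\min B}$ of $n$.
\item[(P3)] The value $u_0$ depends only on the marks with $|m|<2^{\max B+1}$ and vanishes if there are none. Moreover, $\E u_0\leq p\sum_mG(m)\leq6pH2^{\max B}/|B|$.
\end{itemize}
The next lemma shows that trains with disjoint sets $B$ can be superimposed without their variance bounds adding up.

\begin{lem}\label{lem:pulses}
Let $(p_c,H_c,B_c)_{c\in\mathcal C}$ be a countable family of parameters with
\[
\sum_{c}H_c2^{-\min B_c}<\infty\qquad\text{and}\qquad
\beta:=\sup_{b\in\N_0}\sum_{c\colon b\in B_c}\frac{p_cH_c^2}{|B_c|^2}<\infty.
\]
Then, for the shift chain, there are a continuous $f$ with $\pi(f)=0$ and pulse trains $u^c$ with these parameters and independent marks, such that $S_nf=\sum_c(u_n^c-u_0^c)$. For every $\mathcal C'\subseteq\mathcal C$ and $n\in\N$,
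\begin{equation}\label{equ:budget}
\E\Big[\Big|\sum_{c\in\mathcal C'}(u_n^c-u_0^c)\Big|^2\Big]\leq300\beta n.
\end{equation}
If $\mathcal C$ is finite, then $f$ depends on finitely many coordinates.
\end{lem}

\begin{proof}
Assign to the indices $c$ disjoint subsets of $\N$ of sizes $\log(1/\bar p_c)$, and put $t_c=2^{\max B_c+1}$. Declare $m$ a mark of train $c$ if all coordinates of $\zeta_{m-t_c}$ assigned to $c$ equal $1$. Then $u_n^c-u_{n-1}^c=f_c(X_n)$, where $f_c$ is centred and depends on finitely many coordinates. Since $|f_c|\leq H_c2^{-\min B_c}$, the series $f=\sum_cf_c$ converges uniformly.

It remains to prove \eqref{equ:budget}. Fix $n$ and set $\gamma_b=\min\{2^b/n,n/2^b\}^{1/2}$, so that $\sum_b\gamma_b\leq7$. In $\ell^2(\Z)$ we have $\norm{T_b}^2\leq3\cdot2^b$ and $\norm{T_b(\cdot+1)-T_b}^2=2^{1-b}$. As $T_b\geq0$, this gives
\[
\norm{T_b(\cdot+n)-T_b}^2\leq\min\{6\cdot2^b,\,2^{1-b}n^2\}\leq6n\gamma_b^2.
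\]
For a single train, $(u_n-u_0)^2\leq\sum_m\eta_m(G(n-m)-G(-m))^2$. Therefore
\[
\E[(u_n-u_0)^2]\leq6n\frac{pH^2}{|B|^2}\Big(\sum_{b\in B}\gamma_b\Big)^2\leq42n\frac{pH^2}{|B|^2}\sum_{b\in B}\gamma_b.
\]
The differences $u_n^c-u_0^c$ are independent and centred. Summing over $c$ yields the bound $42\cdot7\beta n$.
\end{proof}

\section{Maximal inequalities}\label{sec:max}

\subsection{A trimmed Rademacher--Menshov inequality}

For $z\in\R^\ell$ let $\rho_r(z)$ be the Euclidean norm of $z$ after deleting $r$ coordinates of largest modulus. Equivalently, it is the distance from $z$ to the vectors with at most $r$ non-zero coordinates. It is non-decreasing in each $|z_i|$, and
\begin{equation}\label{equ:rho}
\rho_{r+r'}(z+z')\leq\rho_r(z)+\rho_{r'}(z'),\qquad \rho_1(z)^4\leq\sum_{i\neq i'}z_i^2z_{i'}^2.
\end{equation}
The second inequality holds because $\sum_{i'\neq i}z_{i'}^2\geq\rho_1(z)^2$ for every $i$.

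\begin{thm}\label{thm:trim}
Let $Z_n=(Z_n^1,\dots,Z_n^\ell)$, $n\in\N_0$, have pairwise independent coordinate processes, with $Z_0=0$ and $\E|Z_n^i-Z_m^i|^2\leq\sigma^2|n-m|$ for all $i,m,n$. Then, for all $N\in\N$ and $r\in\N_0$,
\[
\Big\Vert\max_{n\leq N}\rho_r(Z_n)\Big\Vert_2\leq200\,\sigma\sqrt{\ell N}\,L_{r+1}(N).
\]
\end{thm}

\begin{proof}
Let $D=\lfloor\log N\rfloor+1$ and rescale so that $\sigma^2\ell2^D=1$. For $0\leq b\leq D$ split $[0,2^D)$ into $2^b$ equal intervals, said to have depth $b$. Let $n[b]$ be the left endpoint of the one containing $n$. We have to bound $\Phi_r(D)$, where
\[
\Phi_r(b)=\Big\Vert\max_{n<2^D}\rho_r(Z_{n[b]})\Big\Vert_2.
\]

Fix $0\leq a\leq b\leq D$. For $I$ of depth $a$ set $O^i(I)=\max_{n\in I}|Z^i_{n[b]}-Z^i_{n[a]}|$. Telescoping gives
\[
O^i(I)\leq\sum_{h=a+1}^b\Big(\sum_{[x,y)\subseteq I\text{ of depth }h}|Z_y^i-Z_x^i|^2\Big)^{1/2}.
\]
Each inner sum has mean at most $\sigma^2|I|$, so $\sum_i\E[O^i(I)^2]\leq b^22^{-a}$. The case $a=0$ shows that $\Phi_r(b)\leq b$ for every $r$. For general $a$, pairwise independence and \eqref{equ:rho} give
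\[
\E\Big[\max_{I\text{ of depth }a}\rho_1(O(I))^4\Big]\leq2^a(b^22^{-a})^2=2^{-a}b^4.
\]
Together with the first part of \eqref{equ:rho}, this yields
\begin{equation}\label{equ:recursion}
\Phi_r(b)\leq\Phi_{r-1}(a)+2^{-a/4}b,\qquad r\geq1.
\end{equation}

Start with $b_0=D$. As long as $j<r$ and $b_j\geq128$, apply \eqref{equ:recursion} to $\Phi_{r-j}(b_j)$ with $a=b_{j+1}:=\lceil8\log b_j\rceil\leq b_j/2$. The error in this step is at most $1/b_j$, so all errors sum to less than $1$. By induction $b_j\leq64L_{j+1}(N)$, because $8\log(64x)+1\leq64\max\{1,\log x\}$ for $x\geq1$. When the procedure stops, we use $\Phi_{r-j}(b_j)\leq b_j$ and obtain
\[
\Phi_r(D)\leq1+\max\{128,64L_{r+1}(N)\}\leq129L_{r+1}(N).
\]
Since $2^D\leq2N$, the claim follows.
\end{proof}

\subsection{The optimal inequality for the median}

For $\ell=2k-1$ define
\[
\Gamma_\ell(N)=L_k(N)\sqrt{\frac{\ell}{1+(k-\log^*N)_+}}.
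\]

\begin{thm}\label{thm:max}
Let $\ell$ be odd and $N\in\N$.
\begin{itemize}
\item[i)] Under Assumption~\ref{ass:var},
\[
\Big\Vert\max_{n\leq N}n\,|M_{n,\ell}f-\pi(f)|\Big\Vert_2\leq200\,\sigma\sqrt N\,\Gamma_\ell(N).
\]
\item[ii)] For the shift chain there is a centred Lipschitz function $f$ satisfying \eqref{equ:mse} with $\sigma=1$ and
\[
\PP\Big[\max_{n\leq N}n\,M_{n,\ell}f\geq c\sqrt N\,\Gamma_\ell(N)\Big]\geq c,
\]
where $c>0$ is an absolute constant.
\end{itemize}
\end{thm}

For fixed $\ell$ the factor $\Gamma_\ell(N)$ is of order $L_k(N)$. If $\ell$ depends on $N$, then $\Gamma_\ell(N)$ stays bounded if and only if $\liminf_{N\to\infty}\ell/\log^*N>2$. This is therefore the exact condition for the median to satisfy an inequality of Doob's type.

\begin{proof}[Proof of Theorem~\ref{thm:max}]
At least $k$ coordinates of $z\in\R^\ell$ have modulus at least $|\operatorname{median}(z)|$. Hence $|\operatorname{median}(z)|\leq\rho_r(z)/\sqrt{k-r}$ for $r<k$. Part i) follows from Theorem~\ref{thm:trim} with $r=\min\{k,\log^*N\}-1$.

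For ii), let $R$ be the largest $r\in\{1,\dots,k\}$ with $L_r(N)\geq40$, with $R=0$ if there is none. Put $g=k-R$. If $g\geq1$, then $L_k(N)\leq L_{R+1}(N)<40$ and $\log^*N\leq R+5$, so that
\begin{equation}\label{equ:Gamma}
\Gamma_\ell(N)\leq40\sqrt{5\ell/g}\leq90\sqrt{\ell/g}.
\end{equation}

\textbf{Case 1:} $g>\ell/64$. Here $\Gamma_\ell(N)\leq720$. Let $p$ be the power of two with $1/4<pN\leq1/2$, and let $\eta_n$ be a Bernoulli$(p)$ variable determined by finitely many coordinates of $\zeta_n$. Set $f(X_n)=(p-\eta_n)/\sqrt p$, for which $\sigma=1$ is admissible. With probability at least $1/2$ a run has $S_Nf=N\sqrt p>\sqrt N/2$. The same then holds for a majority of the runs, and so for the median.

\textbf{Case 2:} $g\leq\ell/64$. Here $R\geq1$.

\emph{The integrand.} Put $D=\lfloor\log N\rfloor-1$ and
\[
w_1=\lfloor L_R(N)/4\rfloor\geq10,\qquad w_{r+1}=4^{w_r}.
\]
Since $4w_{r+1}\leq2^{4w_r}$, induction gives $4w_r\leq L_{R-r+1}(N)$ for $r\leq R$. In particular $2w_R\leq D$.

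If $g=0$, let $H=w_1\sqrt{\ell2^D}$. If $g\geq1$, let $p_0$ be the power of two with $8g/\ell<p_02^D\leq16g/\ell$, and let $H=p_0^{-1/2}$. In both situations, using \eqref{equ:Gamma} in the second,
\[
\sqrt N\,\Gamma_\ell(N)/720\leq H\leq w_1\sqrt{\ell2^D}.
\]
Apply Lemma~\ref{lem:pulses} to $R$ trains of common height $H$ with
\[
p_r=\frac{w_r^2}{w_1^2\,\ell\,2^D},\qquad B_r=\{D-2w_r,\dots,D-w_r-1\},\qquad1\leq r\leq R.
\]
The sets $B_r$ are disjoint and $|B_r|=w_r$, so $\beta\leq1$. If $g\geq1$, we add to $f(X_n)$ the term $H(\eta_n-p_0)$, where $\eta_n$ is a Bernoulli$(p_0)$ variable determined by finitely many unused coordinates of $\zeta_n$. The resulting $f$ satisfies \eqref{equ:mse} with $\sigma^2=301$. It depends on finitely many coordinates and is therefore Lipschitz.

\emph{Selecting $k$ runs.} Suppose $g\geq1$. The number of runs with $\eta_n=1$ for some $1\leq n\leq2^D$ is binomial with mean at least $\ell p_02^D/2\geq4g$. By Chebyshev's inequality it is at least $g$ with probability at least $1/2$. In this event we select the first $g$ such runs.

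We select $R$ further runs one at a time, starting from $V_0=(2^D,2^{D+1}]$. In step $r$, take the first unselected run whose $r$-th train has a mark in $V_{r-1}$. Split $V_{r-1}$ into intervals of length $2^{D-2w_r}$, and let $V_r$ be the one containing the first such mark. By (P2), this train equals $H$ throughout $V_r$.

In each step more than $\ell/2$ runs are available, and their $r$-th trains are independent of the earlier choices. By (P1), step $r$ fails with conditional probability at most $\exp(-\ell p_r|V_{r-1}|/4)$. This equals $e^{-1/4}$ for $r=1$ and $\exp(-w_r/(4w_1^2))$ for $r\geq2$. The latter terms sum to less than $0.01$. By (P3), the probability that some train of some run is non-zero at time $0$ is at most
\[
\sum_r\ell p_r2^{D-w_r+1}=2\sum_r(w_r/w_1)^22^{-w_r}<0.01.
\]
So with probability at least $\frac12(1-e^{-1/4}-0.01)-0.01>0.09$, the selection succeeds and all trains vanish at time $0$.

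On this event take any $n\in V_R$. Then $n\leq N$, and $p_0n\leq1/2$ if $g\geq1$. Each of the $k$ selected runs gains at least $H$ from a train or from some $\eta_m=1$, and loses at most $H/2$ from the centring. Hence $nM_{n,\ell}f\geq H/2$. Dividing $f$ by $\sqrt{301}$ completes the proof.
\end{proof}

\subsection{A weighted maximal inequality}

Pathwise rates require control of $\sqrt n\,|M_{n,\ell}f-\pi(f)|$ over many dyadic blocks of times at once.

\begin{thm}\label{thm:weighted}
Let Assumption~\ref{ass:var} hold with $\ell\geq3$. For all $J\in\N$ and $\lambda>0$,
\[
\PP\Big[\max_{1\leq n<2^J}\sqrt n\,|M_{n,\ell}f-\pi(f)|>\sigma\lambda\Big]\leq4\Big(\frac{656}{\lambda}\Big)^{\ell-1}J\log\Big(1+\frac J{\lambda^2}\Big).
\]
\end{thm}

\begin{proof}
Assume $\pi(f)=0$ and $\sigma=1$, and write $S_n=S_nf$. Fix $a\in\N_0$, to be chosen at the end, and put
\[
\kappa=\frac{82}{\lambda^2},\qquad\theta_h=2^{-h/2}+\frac1J+\frac1a\one_{\{h<a\}},\qquad0\leq h<J.
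\]
The last summand is omitted if $a=0$. Note that $\sum_{h<J}\theta_h\leq6$ and $24/(1-2^{-1/2})\leq82$.

\textbf{Step 1: Weights.} For $0\leq h\leq j<J$ split the block $[2^j,2^{j+1})$ into $2^h$ equal intervals, said to have depth $h$. For such an interval $I=[x,x+2^{j-h})$ define
\[
\Delta(I)=2^{-j/2}|S_x-S_{x-2^{j-h}}|,\qquad Y(I)=\frac2\lambda\Delta(I)\one_{\{\Delta(I)>\lambda\theta_h/12\}}.
\]
For $n$ in this block, the binary expansion of $n$ gives $|S_n|/\sqrt n\leq\sum_{I\ni n}\Delta(I)$. The terms removed by the indicators contribute at most $\lambda/2$. Thus
\begin{equation}\label{equ:cover}
|S_n|>\lambda\sqrt n\quad\Longrightarrow\quad\sum_{I\ni n}Y(I)\geq1.
\end{equation}

\textbf{Step 2: Mean weights.} Let $\xi_t=2^{-t/2}|S_{2^t}|$, so that $\E\xi_t^2\leq1$. By stationarity, $\E Y(I)$ equals
\[
y_{j,h}=\frac2\lambda2^{-h/2}\,\E\big[\xi_{j-h}\one_{\{\xi_{j-h}>\lambda\theta_h2^{h/2}/12\}}\big]\leq\frac{24\cdot2^{-h}}{\lambda^2\theta_h}\leq\frac{24}{\lambda^2}2^{-h/2}.
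\]
Consequently, for every $b\in\N_0$,
\begin{equation}\label{equ:local}
\sum_{b\leq h\leq j}y_{j,h}\leq\kappa2^{-b/2}.
\end{equation}
Now let $b\in\{a,J\}$, so that $\theta_h\geq1/b$ for $h<b$. Grouping terms by $t=j-h$ and summing a geometric series gives
\begin{equation}\label{equ:global}
\sum_{j<J}\ \sum_{h\leq j,\,h<b}2^hy_{j,h}\leq\sum_{t<J}\frac2\lambda\E\Big[\xi_t\sum_{h\geq0}2^{h/2}\one_{\{2^{h/2}<12b\xi_t/\lambda\}}\Big]\leq\kappa Jb.
\end{equation}

\textbf{Step 3: Coincidences.} Consider $m$ distinct runs, labelled $1,\dots,m$, and sets of depths $A_1,\dots,A_m\subseteq\{0,\dots,j\}$. Let $Q_j$ be the sum of $\prod_iY^i(I_i)$ over all tuples $(I_1,\dots,I_m)$ of intervals of block $j$ which have a common point and for which the depth of $I_i$ lies in $A_i$. Such a tuple is nested, so there are $2^{\max_ih_i}\leq\sum_i2^{h_i}$ tuples with depths $(h_1,\dots,h_m)$. By independence,
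\begin{equation}\label{equ:Q}
\E Q_j\leq\sum_{i=1}^m\Big(\sum_{h\in A_i}2^hy_{j,h}\Big)\prod_{i'\neq i}\sum_{h\in A_{i'}}y_{j,h}.
\end{equation}

Suppose that $\sqrt n\,|M_{n,\ell}f|>\lambda$ for some $n$ in block $j$. Then $k$ runs satisfy the conclusion of \eqref{equ:cover}. Call such a run \emph{coarse} if the depths $h<a$ contribute at least $1/2$ to the sum in \eqref{equ:cover}, and \emph{fine} otherwise. Either $k-1$ of the runs are coarse, or two are fine.

In the first case $Q_j\geq2^{1-k}$ for some $m=k-1$ runs, all with depths restricted to $h<a$. We use Markov's inequality, sum \eqref{equ:Q} over $j$, and apply \eqref{equ:local} with $b=0$ and \eqref{equ:global} with $b=a$. The probability that this case occurs in some block is at most
\[
\binom\ell{k-1}2^{k-1}(k-1)\,\kappa^{k-1}Ja\leq(16\kappa)^{k-1}Ja.
\]

In the second case $Q_j\geq1/4$ for some $m=k$ runs, two with depths restricted to $h\geq a$ and the others unrestricted. Each product in \eqref{equ:Q} then contains a restricted factor, which is at most $\kappa2^{-a/2}$ by \eqref{equ:local}. Using \eqref{equ:global} with $b=J$, the probability that this case occurs in some block is at most
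\[
\binom\ell k\binom k2\,4k\,\kappa^kJ^22^{-a/2}\leq164\,(32\kappa)^{k-1}\frac{J^2}{\lambda^2}2^{-a/2}.
\]
In both displays we used $\binom\ell{k-1}=\binom\ell k\leq4^{k-1}$ and $k\leq2^{k-1}$.

\textbf{Step 4: Choice of $a$.} Let $x=J/\lambda^2$. Since $164\cdot32\cdot82=656^2$ and $k\geq2$, the probability in the theorem is at most
\[
(656/\lambda)^{\ell-1}J\,(a+2^{-a/2}x).
\]
Take $a=0$ if $x\leq1$ and $a=\lceil2\log x\rceil$ otherwise. In both cases $a+2^{-a/2}x\leq4\log(1+x)$.
\end{proof}

\begin{rem}\label{rem:warm}
Suppose the runs start in $\nu$ with $\mathrm d\nu/\mathrm d\pi\leq\Theta$. Then the second moments of increments, and the means $\E Y(I)$, grow by at most the factor $\Theta$. Hence all upper bounds in this paper hold with $\sigma$ replaced by $\sqrt\Theta\,\sigma$. The almost sure statements only need $\nu\ll\pi$.
\end{rem}

\section{Pathwise stability of the median}\label{sec:path}

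In this section $\ell\geq3$, the sequence $(\lambda_n)_{n\geq2}$ is positive and non-decreasing, and
\[
\psi_n=\frac1{\lambda_n^{\ell-1}}\log\Big(1+\frac{\log n}{\lambda_n^2}\Big).
\]
We repeatedly use that $\log(1+tx)\leq t\log(1+x)$ for $t\geq1$ and $x\geq0$.

\subsection{Convergence results}

\begin{thm}\label{thm:rate}
Under Assumption~\ref{ass:var}, for every $N\geq2$,
\[
\PP\Big[\exists n\geq N\colon|M_{n,\ell}f-\pi(f)|>\frac{\sigma\lambda_n}{\sqrt n}\Big]\leq216\cdot656^{\ell-1}\Big(\psi_N\log N+\sum_{n\geq N}\frac{\psi_n}n\Big).
\]
If $\sum_n\psi_n/n<\infty$, then $M_{n,\ell}f-\pi(f)=o(\lambda_n/\sqrt n)$ almost surely.
\end{thm}

For the rate considered in \cite{Hof} this takes a simple form.

\begin{cor}\label{cor:log}
Under Assumption~\ref{ass:var}, for every $N\geq2$,
\[
\PP\Big[\forall n\geq N\colon|M_{n,\ell}f-\pi(f)|\leq\frac{656\,\sigma\log n}{\sqrt n}\Big]\geq1-\frac1{(\log N)^{\ell-1}}.
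\]
\end{cor}

\begin{proof}[Proof of Theorem~\ref{thm:rate} and Corollary~\ref{cor:log}]
Let $N_m=N^{2^m}$ for $m\in\N_0$. Apply Theorem~\ref{thm:weighted} with $\lambda=\lambda_{N_m}$ and $J=\lceil\log N_{m+1}\rceil\leq3\log N_m$. The rate is thus violated in $[N_m,N_{m+1})$ with probability at most $36\cdot656^{\ell-1}\psi_{N_m}\log N_m$.

For $m\geq1$ and $n\in[N_{m-1},N_m)$ we have $\psi_n\geq\psi_{N_m}/2$. The sum of $1/n$ over this range is at least $\frac{\ln2}2\log N_m$. Hence
\begin{equation}\label{equ:condense}
\psi_{N_m}\log N_m\leq6\sum_{N_{m-1}\leq n<N_m}\frac{\psi_n}n,
\end{equation}
and summing over $m$ proves the inequality.

If the series converges, then by \eqref{equ:condense} the bound tends to $0$ along the starting times $N_m$. The series still converges when $\lambda_n$ is replaced by $\varepsilon\lambda_n$, for any $\varepsilon>0$. This gives the almost sure statement.

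For the corollary take $\lambda_n=656\log n$. Then $\psi_n\leq2\cdot656^{-\ell-1}(\log n)^{-\ell}$, and comparison with an integral gives $\sum_{n\geq N}n^{-1}(\log n)^{-\ell}\leq(\log N)^{1-\ell}$. It remains to note that $4\cdot216\leq656^2$.
\end{proof}

\subsection{Optimality}

\begin{thm}\label{thm:sharp}
Consider the shift chain of Example~\ref{ex:shift}.
\begin{itemize}
\item[i)] If $\sum_n\psi_n/n=\infty$, then there is a continuous centred $f$, satisfying \eqref{equ:mse} with $\sigma=1$, such that almost surely
\[
\limsup_{n\to\infty}\frac{\sqrt n}{\lambda_n}M_{n,\ell}f=\infty.
\]
\item[ii)] If $\log\log n\leq\lambda_n^2\leq n^{1/3}$ for all large $n$, then there is a continuous centred $f$, satisfying \eqref{equ:mse} with $\sigma=1$, such that for all large $N$
\[
\PP\Big[\exists n\geq N\colon M_{n,\ell}f>\frac{\lambda_n}{\sqrt n}\Big]\geq c_\ell\min\Big\{1,\sum_{n\geq4N}\frac{\psi_n}n\Big\}.
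\]
Here $c_\ell>0$ depends only on $\ell$.
\end{itemize}
\end{thm}

Evaluating the series gives the following thresholds.

\begin{cor}\label{cor:threshold}
Assumption~\ref{ass:var} implies the almost sure bound
\[
M_{n,\ell}f-\pi(f)=O\left(\frac{(\log n)^{1/(\ell-1)}(\log\log n)^\gamma}{\sqrt n}\right)
\]
if and only if $\gamma>1/4$ for $\ell=3$, and if and only if $\gamma>2/(\ell-1)$ for $\ell\geq5$.
\end{cor}

\begin{rem}\label{rem:tradeoff}
Suppose that $\lambda_n^2\geq\log\log n$ for large $n$ and that $\lambda_{n^2}/\lambda_n$ is bounded. Then $\psi_n$ is comparable to $\psi_N$ on $[N,N^2]$, so Theorems~\ref{thm:rate} and~\ref{thm:sharp} match. The worst case probability of violating the rate after time $N$ has the exact order $\min\{1,\sum_{n\geq N}\psi_n/n\}$. For the median under \eqref{equ:mse} and for such rates, this determines the trade-off between rate and probability raised in \cite[Section~6]{Hof}. In particular, the power of $\log N$ in Corollary~\ref{cor:log} is optimal.
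\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We construct $f$ with $\sigma^2=1800$ and divide by $\sigma$ at the end. The value of $c_\ell>0$ may change from line to line. For $j\geq2$ set
\[
\Lambda_j=\lambda_{2^{j+2}},\qquad x_j=j/\Lambda_j^2,\qquad q_j=\Lambda_j^{1-\ell}\log(1+x_j).
\]
By monotonicity of $(\lambda_n)$,
\begin{equation}\label{equ:qj}
\sum_{2^{j+2}\leq n<2^{j+3}}\psi_n/n\leq4q_j.
\end{equation}
Call $j\geq2$ \emph{regular} if $\log j\leq\Lambda_j^2\leq2^{2j/5}$. In Steps 1 to 3 all indices $j$ are regular.

\textbf{Step 1: The integrand.} Let $K^2=2k(72+64\sigma^2)$ and $H_j=K\Lambda_j2^{j/2}$. With $v_j=\lceil\log(1+x_j)\rceil$ define
\[
w_{j,1}=1,\qquad w_{j,2}=\min\{v_j,\lceil j/4\rceil\},\qquad w_{j,3}=\lceil j/4\rceil.
\]
For $s\in\{1,2,3\}$ let train $(j,s)$ have the parameters
\[
p=w_{j,s}/H_j^2,\qquad H=H_j,\qquad B=\{j-w_{j,s}+1,\dots,j\}.
\]
Since $\min B>3j/4$, we have $H2^{-\min B}\leq K2^{-j/20}$, which is summable.

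To bound $\beta$, note that $pH^2/|B|^2=1/w_{j,s}$. For $j\leq j'\leq2j$ we have $x_{j'}\leq2x_j$, and hence $w_{j',s}\leq2w_{j,s}$. Fix $s$ and $b$. The indices $j$ whose set $B$ contains $b$ lie in $[b,2b]$. If $j'$ is the largest of them, then there are at most $j'-b+1\leq w_{j',s}$ of them, and each contributes at most $2/w_{j',s}$. Thus $\beta\leq6$, and Lemma~\ref{lem:pulses} provides a continuous $f$ with $\sigma^2=1800$.

\textbf{Step 2: A common peak.} Let $V_j=(2^{j+1},3\cdot2^j]$, and let $E_j$ be the event that the following hold.
\begin{itemize}
\item In each of the runs $1,\dots,k-2$, train $(j,1)$ has a mark in $V_j$.
\item In run $k-1$, train $(j,2)$ has a mark in $V_j$. Split $V_j$ into $2^{w_{j,2}}$ equal intervals, and let $V_j'$ be the one containing the first such mark.
\item In run $k$, train $(j,3)$ has a mark in $V_j'$. Call the first one $n_j$.
\end{itemize}
By (P2), on $E_j$ each of the runs $1,\dots,k$ has a train $(j,s)$ which equals $H_j$ at time $n_j$. The events $E_j$ are independent, and (P1) gives
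\[
\PP[E_j]\geq c_\ell\,\Lambda_j^{-2(k-2)}\min\Big\{1,\frac{w_{j,2}}{\Lambda_j^2}\Big\}\min\Big\{1,\frac{w_{j,3}2^{-w_{j,2}}}{\Lambda_j^2}\Big\}.
\]
As $x_j\leq j$, we have $v_j\leq j$ and $v_j\leq3\log j\leq3\Lambda_j^2$. So the first minimum is at least $v_j/(4\Lambda_j^2)$. As $2^{w_{j,2}}\leq2(1+x_j)$, the second is at least $x_j/(8(1+x_j))$. Finally, $v_jx_j/(1+x_j)\geq\frac13\log(1+x_j)$. We conclude that
\begin{equation}\label{equ:Ej}
\PP[E_j]\geq c_\ell\,q_j.
\end{equation}

\textbf{Step 3: The peak is not cancelled.} In run $i$, let $U^i$ be the sum of the three trains $(j,s)$ at time $0$, and let $R_n^i$ be the contribution of all other trains to $S_n^if$. On $E_j$ we have
\[
S_{n_j}^if\geq H_j-U^i-|R_{n_j}^i|,\qquad1\leq i\leq k.
\]
The event $E_j$ and the time $n_j$ depend only on the marks of the trains $(j,s)$ in $V_j$. They are therefore independent of the process $R^i$ and, by (P3), of $U^i$. Property (P3) and \eqref{equ:budget} also give, for $n\in V_j$,
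\[
\E U^i\leq\frac{18H_j}{K^2\Lambda_j^2},\qquad\E|R_n^i|^2\leq\frac{4\sigma^2H_j^2}{K^2\Lambda_j^2}.
\]
Let $F_j$ be the part of $E_j$ on which $U^i\leq H_j/4$ and $|R_{n_j}^i|\leq H_j/4$ for all $i\leq k$. By Markov's inequality and the choice of $K$,
\[
\PP[F_j\mid E_j]\geq1-\frac{k(72+64\sigma^2)}{K^2\Lambda_j^2}\geq1-\frac1{2\log j}.
\]
Since $K>4\sigma$ and $n_j\leq2^{j+2}$, on $F_j$ we have
\begin{equation}\label{equ:violation}
n_jM_{n_j,\ell}f\geq H_j/2>\sigma\lambda_{n_j}\sqrt{n_j}.
\end{equation}

Let $A$ be a non-empty finite set of regular indices $j\geq J\geq2$, and let $\mu=\sum_{j\in A}\PP[E_j]$. Because $F_j\subseteq E_j$, the second moment of $\sum_{j\in A}\one_{F_j}$ is at most $\mu+\mu^2$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{equ:second}
\PP\Big[\bigcup_{j\in A}F_j\Big]\geq\Big(1-\frac1{2\log J}\Big)^2\frac\mu{1+\mu}.
\end{equation}

\textbf{Step 4: Conclusion.} In the setting of ii) all large $j$ are regular. Let $J$ be minimal with $2^{J+1}\geq N$, so that $2^{J+2}<4N$. The claim follows from \eqref{equ:qj}--\eqref{equ:second} by letting $A$ increase to $\{J,J+1,\dots\}$.

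For i) we first enlarge $(\lambda_n)$ twice. Replace $\lambda_n$ by $\max\{\lambda_n,\sqrt{\log\log n}\}$. The series still diverges. This is clear if only finitely many values change. Otherwise, for infinitely many $n$, the new terms with index in $[\sqrt n,n]$ sum to at least a constant times $\log n/(\log\log n)^{k-1}$. Next, multiply $\lambda_n$ by a non-decreasing sequence $t_n\geq1$ with $t_n\to\infty$. This divides $\psi_n$ by at most $t_n^{\ell+1}$, so the series still diverges if $t_n$ grows slowly enough.

Apply the construction to the enlarged sequence. Every index $j\geq2$ which is not regular now has $\Lambda_j^2>2^{2j/5}$, and the corresponding $q_j$ are summable. By \eqref{equ:qj} and \eqref{equ:Ej}, the sum of $\PP[E_j]$ over regular $j$ is infinite. Letting first $A$ increase and then $J\to\infty$ in \eqref{equ:second}, we find that almost surely infinitely many $F_j$ occur. Now \eqref{equ:violation} and $t_n\to\infty$ give i).
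\end{proof}

\subsection{Applications}

By Example~\ref{ex:contractive} and Remark~\ref{rem:warm}, our upper bounds apply to the samplers and integrands of \cite[Section~5.3]{Hof}, where the initial density is bounded. These include the No-U-Turn-Sampler, the Metropolis adjusted Langevin algorithm and slice samplers, under the conditions stated there. For a constant multiple of the rate $\log(n)/\sqrt n$, the failure probability in \cite[Theorem~5.9]{Hof} is $\exp(-2\ell(\frac12-\frac1{\ln N})^2)$, which always exceeds $e^{-\ell/2}$. At the price of a different constant in the rate, Corollary~\ref{cor:log} replaces it by $(\log N)^{1-\ell}$.

By Example~\ref{ex:cov}, the same bound holds for every square integrable $f$ under an $L^2$-spectral gap, a setting left open in \cite{Hof}. It also holds for non-reversible samplers about which nothing is known except that the correlations of $f$ are summable.

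\section{Discussion}

If every run satisfies Doob's inequality, then counting good runs on each dyadic block gives the median the rate $(\log n)^{1/(\ell+1)+\varepsilon}/\sqrt n$. Under \eqref{equ:mse} alone, the same exponent results if the output is only updated when $n$ is a power of two. For the running median under \eqref{equ:mse} we found the exponent $1/(\ell-1)$. In this sense, the absence of a maximal inequality costs exactly two runs.

Our optimality statements concern the worst case under \eqref{equ:mse}, and additional structure can give better rates. For instance, \cite{BMS} proves a law of the iterated logarithm for Lipschitz integrands under Wasserstein contraction and moment conditions. Theorem~\ref{thm:sharp} shows that contraction gives no such improvement for integrands which are merely continuous, even when their asymptotic variance is finite.

The shift chain is not $\pi$-irreducible, and we do not know whether the lower bounds of Theorem~\ref{thm:sharp} can be attained by a Harris ergodic chain. We have also made no attempt to optimise the numerical constants, which would be needed for tuning simulations.

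\end{document}
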